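# STREAMING DEFICIENCY DETERMINES STREAMING MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When can one data stream replace another at a small cost in memory? Without memory limits, the Blackwell–Le Cam theorem says that replacement is possible exactly when simulation is. We prove an exact analogue for finite-state learners. For all finite stream experiments $E,H$ and every integer $S\ge1$, the least error of an $S$-state simulator of $H$ from $E$ equals the worst increase in Bayes risk caused by replacing $H$ with $E$ while multiplying the number of learner states by $S$. The decision problems may involve an auxiliary i.i.d. experiment common to both sides, and the identity fails without it. We then determine the memory cost of a classical asymptotic equivalence. For Hölder smoothness $\beta>1/2$, converting a stream of density samples into $n$ Gaussian regression samples at rate one, or the reverse, takes $n^{1/(2\beta)}$ bits up to logarithmic factors. This is polynomially more than rate-optimal estimation needs in either model.

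## 1 INTRODUCTION

The theory of comparing experiments rests on one identity: the best error in simulating $H$ from $E$ equals the worst increase in risk from using $E$ in place of $H$ (Blackwell, 1953; Le Cam, 1964). Consequently, every comparison that holds for all decision problems has a proof by simulation. We ask whether this remains true when learners and simulators pay for memory.

Anonymous (2027) shows that the classical comparison cannot be reused unchanged. That paper constructs asymptotically equivalent problems with $2^R$ targets such that, at polynomial sample sizes, one is learnable with $O(R^2/\log R)$ bits and the other needs $\Omega(R^2)$. It deduces that converting the hard stream into the easy one needs large memory. Two questions remain. Which comparison does govern memory? And do the equivalences used in statistics pass it?

Write $\delta_S(E,H)$ for the least worst-target total variation error of an $S$-state machine that reads $E$ and writes $H$. Write $\mathrm{Risk}_{\mathcal D}(E,W)$ for the optimal Bayes risk of a $W$-state learner in a decision problem $\mathcal D$. Such a problem asks for one terminal action, has loss in $[0,1]$, and may supply an auxiliary i.i.d. stream. It is a *product problem* if one auxiliary observation accompanies each main observation. Formal definitions are in Section 2.

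**Theorem 1.1** (Randomization criterion for streaming memory). *Let $E,H$ be finite stream experiments of length $m$, with a common target set and alphabets $\mathcal X,\mathcal Y$. For every integer $S\ge1$,*

$$\delta_S(E,H)=\sup_{\mathcal D,\;W\ge1}\Big[\mathrm{Risk}_{\mathcal D}(E,SW)-\mathrm{Risk}_{\mathcal D}(H,W)\Big].$$

*Product problems alone determine the deficiency up to logarithmically many bits. Specifically, for $0<\varepsilon<1$ and $S^*:=|\mathcal Y|\lceil mS|\mathcal Y|/\varepsilon\rceil$, some product problem makes the bracket at least $\delta_{S^*}(E,H)-8\varepsilon$, with*

$$\log W\le\log S+O\big(m\log(2m|\mathcal X||\mathcal Y|/\varepsilon)\big).$$

*Proof sketch.* Composition gives one inequality. For the other, the auxiliary stream supplies random permutations of $W$ labels. The learner must follow a path through them, choosing one symbol of $\mathcal Y$ at each main observation. The last label identifies these choices, and the loss tests whether they resemble $H$. A learner with $SW$ states cannot follow two paths, so it must make each choice on time. Its current label can be moved into a random seed, which leaves $S$ states that depend on the data. □

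Thus $s$ extra bits make $E$ as good as $H$ in every problem if and only if an $s$-bit simulator turns $E$ into $H$. The streams may have dependent coordinates, so the theorem also covers repeated passes over the main data.

Our second result concerns density estimation and random-design Gaussian regression over a Hölder ball of smoothness $\beta>1/2$. These experiments are asymptotically equivalent (Nussbaum, 1996; Brown et al., 2002). Let $E_n$ consist of $n+r_n$ observations from either model. Let $H_n$ consist of $r_n$ blanks followed by $n$ observations from the other. We call $r_n$ the *head start*. If the two models were the same, one state would give exact simulation.

**Theorem 1.2** (Memory cost of the density–regression equivalence). *Fix $\beta>1/2$. In both directions:*

*(a) For some $r_n=o(n)$ and some $S_n$ with $\log S_n=O(n^{1/(2\beta)}\log^2n)$, we have $\delta_{S_n}(E_n,H_n)\to0$.*

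*(b) If $r_n=o(n)$ and $\log S_n=o(n^{1/(2\beta)}/\log^3n)$, then $\liminf_n\delta_{S_n}(E_n,H_n)>0$.*

For comparison, a standard projection estimator attains the optimal $L_2$ rate with $O(n^{1/(2\beta+1)}\log n)$ bits. Corollary 5.4 combines the two theorems to obtain a decision problem on which the equivalent experiments have different memory requirements.

That gap is additive, and the problem exhibiting it uses a designed auxiliary experiment. We do not settle whether density estimation and regression differ on problems with no auxiliary data. We also keep arrival times fixed: the learner cannot pause one stream while reading the other.

**Proof mechanism.** Conversion at rate one forces the score vectors of the two datasets to agree. An extra density observation in a small interval must therefore reduce the number of negative regression responses there. A small-memory simulator cannot create this negative correlation. Over a short time window there is almost nothing in that interval to remove, and between different windows all dependence passes through the state.

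**Relation to prior work.** The case $m=1$ of Theorem 1.1 is essentially the classical criterion, whose minimax step we reuse. Greenshtein (1996) compares sequential experiments without a memory bound, and Akdemir (2025) restricts the running time of kernels. Corollary 6.1 of Anonymous (2027) uses the composition direction of Theorem 1.1. Our contribution is the converse. Adjoining a common auxiliary system to obtain a Blackwell theorem has a precedent in quantum information (Shmaya, 2005).

The converse is not formal, because a learner need not split its state into a simulator and a decision rule. Occupied memory can be useful for other computations (Buhrman et al., 2014), a possibility studied for streams by Kaplan et al. (2026). Using random labels to force a bounded-space machine to commit is an idea from cryptographic pebbling (Dziembowski et al., 2011). Our learners see entire permutations, so there are no oracle queries to inspect.

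Hellman & Cover (1970) and Wu et al. (2026) determine finite-memory risks for particular decision problems. Hayashi & Tan (2018) determine the size of approximately sufficient statistics in parametric models. Our upper bound uses such statistics, but their size does not bound simulation memory from below, since a simulator can write as it reads. The dyadic decomposition in our lower bound follows the information-transfer method of Pătraşcu & Demaine (2006).

## 2 STREAMS, SIMULATORS AND DECISION PROBLEMS

We write $\log$ for the binary logarithm. A *stream experiment* of length $m$ is a family $E=(P_\theta)_{\theta\in\Theta}$ of laws on $\mathcal X^m$. It is finite if $\Theta$ and $\mathcal X$ are finite. Blank symbols encode delays, and repetition encodes ordered passes. Throughout, $H=(Q_\theta)_{\theta\in\Theta}$ has the same length and alphabet $\mathcal Y$.

**Definition 2.1** (Streaming deficiency). An *$S$-state simulator* $\mathsf K$ draws a seed independently of the target and data, and starts in a fixed state. At time $t$ it maps its state and $X_t$ to a new state in $[S]$ and an output in $\mathcal Y$. This map may depend on $t$ and the seed. Put

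$$\delta_S(E,H):=\inf_{\mathsf K}\sup_\theta\|\mathsf KP_\theta-Q_\theta\|_{\rm TV}.$$

The seed is free and can supply fresh coins. If a finite $E$ ends before $H$ begins and $S$ is large enough to store $E$, this is Le Cam's deficiency.

**Definition 2.2** (Decision problem). A problem $\mathcal D$ consists of a finite auxiliary experiment $(F_\phi)_{\phi\in\Phi}$, an integer rate $k\ge1$, a prior on $\Theta\times\Phi$, a finite action set, and a loss $\mathcal L(\theta,\phi,a)\in[0,1]$.

The learner runs for $mk$ steps and receives a fresh independent draw from $F_\phi$ at each step. At the *main steps* $1,k+1,2k+1,\ldots$, it simultaneously receives the next symbol of the main stream. Product problems have $k=1$.

A $W$-state learner has at most $W$ states after each step. Its transitions may be randomized and depend on the step, and its action is a function of the final state. The least expected loss of such a learner is $\mathrm{Risk}_{\mathcal D}(E,W)$. By averaging, deterministic learners suffice.

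**Lemma 2.3** (Composition). *For all $\mathcal D,S,W$,*

$$\mathrm{Risk}_{\mathcal D}(E,SW)\le\mathrm{Risk}_{\mathcal D}(H,W)+\delta_S(E,H).$$

*Proof.* Feed a simulator's output to a learner for $H$, keeping both states. The expected loss increases by at most the simulation error. Some value of the seed does at least as well as the average, and we fix that value. □

**Lemma 2.4** (A separating loss). *For finite $E,H$ and any $S'\ge1$, there are a prior $\mu$ and a function $\ell:\Theta\times\mathcal Y^m\to[0,1]$ such that every $S'$-state simulator satisfies*

$$\mathbb E\,\ell(\theta,\mathsf K(X))\ge\mathbb E\,\ell(\theta,Y)+\delta_{S'}(E,H),$$

*where $\theta\sim\mu$, $X\sim P_\theta$ and $Y\sim Q_\theta$.*

*Proof.* Consider the finite game in which one player picks a deterministic simulator, the other picks a target $\theta$ and a set $A\subseteq\mathcal Y^m$, and the payoff is $\mathsf KP_\theta(A)-Q_\theta(A)$. Its value is $\delta_{S'}(E,H)$. Take an optimal distribution of $(\theta,A)$. Let $\mu$ be its first marginal and put $\ell(\theta,y):=\mathbb P[y\in A\mid\theta]$. □

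**Why the auxiliary experiment is needed.** Let each symbol of $E$ independently be $\theta$ or blank with equal probability. Let $H$ be blank until its last symbol, which is $\theta$. Without auxiliary data, a learner for $E$ can jump to the final state of a learner for $H$ whenever it sees $\theta$. This uses no extra states and loses at most $2^{-m}$.

In contrast, if a simulator's last input is blank, its last output has at most $S$ possible values given the seed. Averaging over uniform $\theta$ gives $\delta_S(E,H)\ge\frac12(1-S/|\Theta|)$.

## 3 A DECISION PROBLEM THAT FORCES COMMITMENT

Fix finite $E,H$, integers $S,S',k\ge1$, and $0<\varepsilon<1$. Take $\mu,\ell$ from Lemma 2.4. Put

$$N:=mk,\qquad J:=\lceil N^2/\varepsilon\rceil,\qquad M:=J^N|\mathcal Y|^m,$$

$$G:=(|\mathcal X||\mathcal Y|)^m,\qquad \eta:=\frac{\varepsilon}{NG},\qquad\lambda:=\frac G\eta,$$

$$W:=\left\lceil\max\left\{100,\ \frac{4M^2}{\varepsilon^2},\ \frac{2NS|\mathcal Y|^2\lambda^4}{\varepsilon}\right\}\right\rceil.$$

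In particular, $W\ge S$. Elements of $\mathbb Z_W$ are called *labels*.

### 3.1 ROUTES THROUGH RANDOM PERMUTATIONS

For $1\le i\le N$, let $C_i:=\mathcal Y$ if $i$ is a main step and $C_i:=\{*\}$ otherwise. We identify $\prod_iC_i$ with $\mathcal Y^m$.

A *table* lists one permutation of $\mathbb Z_W$ for each pair $(i,c)$ with $c\in C_i$. The auxiliary target $\phi$ consists of $J$ tables. Under the prior, all their permutations are uniform and independent, and are independent of $\theta\sim\mu$. A draw from $F_\phi$ is a uniform index in $[J]$ together with the corresponding table.

A *route* consists of distinct indices $j_1,\ldots,j_N$ and choices $y=(c_1,\ldots,c_N)$. It starts at label $0$, and at step $i$ it applies permutation $(i,c_i)$ of table $j_i$. There are at most $M$ routes.

The action is a label $a$. Its loss is the maximum of $\ell(\theta,y)$ over routes ending at $a$, or $1$ if there is no such route. This defines $\mathcal D$.

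**Lemma 3.1** (The learner for $H$). $\mathrm{Risk}_{\mathcal D}(H,W)\le\mathbb E\,\ell(\theta,Y)+2\varepsilon$.

*Proof.* Use the tables as they arrive and the symbols of $Y$ as choices, storing only the current label. The indices are distinct except with probability $N^2/J\le\varepsilon$.

Two fixed distinct routes have the same endpoint with probability $1/W$. Indeed, the last step where they use different permutations produces independent uniform labels, and later steps apply a common bijection. Hence another route shares the learner's endpoint with probability at most $M/W\le\varepsilon$. Outside these two events the loss is $\ell(\theta,Y)$. □

### 3.2 TABLES MUST BE USED IN ARRIVAL ORDER

From now on, fix a deterministic $SW$-state learner for $E$.

**Lemma 3.2** (Arrival order). *Condition on any sequence of distinct observed indices. With probability at least $1-\varepsilon$, every route ending at the learner's action uses exactly that sequence.*

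*Proof.* Fix a route with a different index sequence. If it uses an unobserved table, its endpoint is uniform and independent of the action, so they agree with probability $1/W$.

Otherwise it reorders the observed tables. It then applies two consecutive permutations, first $\sigma$ and then $\sigma'$, such that the table containing $\sigma'$ arrives earlier. Condition on the main stream and all other permutations. This fixes the label $w$ entering $\sigma$. Put $u:=\sigma(w)$, and also condition on the shifted permutation $\sigma(\cdot)-u$. The remaining variables $u$ and $\sigma'$ are uniform and independent.

The state $v$ just after $\sigma'$ arrives does not depend on $u$, and the action is a function of $(v,u)$. Undoing the later permutations of the route turns the action into a guess $g_v(u)$ for $\sigma'(u)$.

Let $q:=\lceil\sqrt W\rceil\ge10$. A fixed function agrees with $\sigma'$ in at least $q$ places with probability at most $\binom Wq(W-q)!/W!=1/q!$. A union bound over states shows that the guess is correct with probability at most

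$$\frac{q-1}W+\frac{SW}{q!}\le\frac2{\sqrt W},$$

using $S\le W$ and $q!\ge q^5$. Summing over routes gives $2M/\sqrt W\le\varepsilon$. □

### 3.3 THE LEARNER CAN FOLLOW ONLY ONE ROUTE

Keep the distinct observed indices fixed. Let $Z_i=(\sigma_{i,c})_{c\in C_i}$ be the step-$i$ permutations of the table arriving at step $i$, and condition on all permutations outside $Z_1,\ldots,Z_N$. This conditioning stays in force through Proposition 4.3. The $Z_i$ remain uniform, mutually independent, and independent of $(\theta,X)$, whose law is unchanged.

Write $v_i$ for the learner's state after step $i$. Write $w_i(y)$ for the label after step $i$ of the arrival-order route with choices $y$.

Each state has a short list of labels that it might follow. Fix $i\ge1$, a state $v$, and values for the remaining main symbols and remaining choices. Run the learner from $v$ with random $Z_{i+1},\ldots,Z_N$. Trace its action backward along those choices to a label after step $i$. Let $\Lambda_i(v)$ contain every label that arises with probability at least $\eta$ for some values of the remaining symbols and choices. There are at most $G$ such values, so

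$$|\Lambda_i(v)|\le G/\eta=\lambda.$$

Set $\Lambda_0(v_0):=\{0\}$. A *link* at step $i$ is a pair $(w,c)$ with

$$w\in\Lambda_{i-1}(v_{i-1}),\qquad c\in C_i,\qquad\sigma_{i,c}(w)\in\Lambda_i(v_i).$$

We use links to define choices online. Start with $\omega_0:=0$. Let $c_i$ be the first $c$ for which $(\omega_{i-1},c)$ is a link, or a fixed default if there is none. Put $\omega_i:=\sigma_{i,c_i}(\omega_{i-1})$. Let $\widetilde Y\in\mathcal Y^m$ be the resulting choices. Let $A_i$ be the event that, at every step $j\le i$, the pair $(\omega_{j-1},c_j)$ is a link and is the only one.

**Lemma 3.3** (Commitment). *Outside an event of probability $2\varepsilon$, if the action equals $w_N(y)$ for some $y$, then $A_N$ holds and $y=\widetilde Y$.*

*Proof.* Fix $i$ and $y$, and condition on $X,Z_1,\ldots,Z_i$. If $w_i(y)\notin\Lambda_i(v_i)$, the action equals $w_N(y)$ with probability less than $\eta$. Thus, except with probability $N|\mathcal Y|^m\eta\le\varepsilon$, every route ending at the action stays in the lists.

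Next condition on the run before step $i$. There are at most $\lambda|\mathcal Y|$ candidate links $(w,c)$. The images of two distinct candidates equal any specified ordered pair of labels with probability at most $1/(W(W-1))\le2/W^2$. At most $SW\lambda^2$ ordered pairs lie in a common list $\Lambda_i(v)$. Hence some step has two links with probability at most

$$N(\lambda|\mathcal Y|)^2\cdot SW\lambda^2\cdot\frac2{W^2}\le\varepsilon.$$

Outside both events, a route ending at the action supplies the unique link at each step. By induction it is the route $(\omega_i,c_i)$. □

## 4 EXTRACTING A SIMULATOR FROM THE LEARNER

The choices $\widetilde Y$ can be generated online by storing $(v_i,\omega_i)$. We now remove the cost of the label.

Let the seed contain independent uniform permutations $\rho_{i,c}$ and independent uniform labels $\xi_{i,c}$. Generate the learner's permutations recursively by

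$$\sigma_{i,c}(w):=\rho_{i,c}(w)-\rho_{i,c}(\omega_{i-1})+\xi_{i,c}.\tag{1}$$

Given $(\theta,X)$ and the seed entries for earlier steps, $\omega_{i-1}$ is fixed and these permutations are independent and uniform. The run therefore has its original law. Moreover,

$$\omega_i=\xi_{i,c_i}.$$

Call a simulator *faithful* if it uses this seed, possibly extended by independent randomness, and its output satisfies

$$\mathbb P\big[A_N\text{ and }\mathsf K(X)\ne\widetilde Y\big]\le2\varepsilon.$$

### 4.1 RECOVERING EXACTLY $S$ STATES

A state may have many labels in its list. However, using one state for several labels risks losing the route, and the route can be lost only once. Let $\mathcal I$ be the set of steps $i<N$ such that neither $i$ nor $i+1$ is a main step.

**Lemma 4.1** (Decoding the label). *There are maps $D_i$ from states to labels such that*

$$\sum_{i\in\mathcal I}\mathbb P\big[A_N,\ D_i(v_i)\ne\omega_i\big]\le1.$$

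*Proof.* Fix $i\in\mathcal I$ and put $a(v,w):=\mathbb P[A_i,\ v_i=v,\ \omega_i=w]$. Let $D_i(v)$ maximize $a(v,\cdot)$.

Let $q_v(w)$ be the probability that step $i+1$, started from $v$, has $(w,*)$ as its unique link. That step reads no main symbol, so the event depends only on $v$ and the fresh $Z_{i+1}$. Since $\sum_wq_v(w)\le1$,

$$\begin{aligned}\mathbb P[A_{i+1},\ D_i(v_i)\ne\omega_i]&=\sum_v\sum_{w\ne D_i(v)}a(v,w)q_v(w)\\&\le\sum_va(v,D_i(v))\big(1-q_v(D_i(v))\big)\\&\le\mathbb P[A_i\setminus A_{i+1}].\end{aligned}$$

The events $A_i\setminus A_{i+1}$ are disjoint, and $A_N\subseteq A_{i+1}$. □

**Proposition 4.2** (Exact state count). *Put $T:=\lceil8(S+1)(\ln(m/\varepsilon)+1/\varepsilon)\rceil$. If $k=T+2$, there is a faithful $S$-state simulator.*

*Proof.* Divide the steps into $m$ rounds of length $k$. Each round contains $T$ steps of $\mathcal I$. Call such a step *narrow* if $|D_i^{-1}(\xi_{i,*})|\le S$.

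The $W$ fibers of $D_i$ have average size at most $S$. By Markov's inequality, each step of $\mathcal I$ is narrow with probability at least $p:=1/(S+1)$. These events are independent and depend only on the seed. By the Chernoff bound, every round has at least $pT/2$ narrow steps, except with probability $me^{-pT/8}\le\varepsilon$.

Using further seed randomness, choose a checkpoint $I_t$ uniformly among the narrow steps of round $t$. If some round has none, the simulator behaves arbitrarily. By Lemma 4.1, the probability that $A_N$ holds and some checkpoint is missing or has $D_{I_t}(v_{I_t})\ne\omega_{I_t}$ is at most

$$\varepsilon+\frac2{pT}\le2\varepsilon.$$

On reading $X_t$, the simulator resumes the run from the previous checkpoint, or from the start if $t=1$. It uses (1) to compute the run through $I_t$, which needs no other main symbol. It emits $\widetilde Y_t$ and stores the rank of $v_{I_t}$ in the fiber $D_{I_t}^{-1}(\xi_{I_t,*})$. If the state is outside that fiber, it stores an arbitrary rank.

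This uses $S$ states. Whenever decoding is correct, the rank and the seed recover $(v_{I_t},\omega_{I_t})$, so the simulator is faithful. □

### 4.2 PRODUCT PROBLEMS

When $k=1$ there are no intermediate steps. We instead hash the state and recover it after the next symbol arrives.

**Proposition 4.3** (One auxiliary draw per symbol). *If $k=1$, there is a faithful $S^*$-state simulator.*

*Proof.* For $1\le i<m$, let $V_i(w)$ be the set of states from which step $i+1$, on input $(X_{i+1},Z_{i+1})$, would have a unique link, with first coordinate $w$. These sets are disjoint as $w$ varies. On $A_N$ we have $v_i\in V_i(\omega_i)$. Each $\xi_{i,c}$ is uniform and independent of $(X_{i+1},Z_{i+1})$, so

$$\mathbb E|V_i(\omega_i)|\le\sum_{c\in\mathcal Y}\mathbb E|V_i(\xi_{i,c})|\le S|\mathcal Y|.$$

Add to the seed independent uniformly random functions $h_i$ from states to a set of size $\lceil mS|\mathcal Y|/\varepsilon\rceil$. After step $i$, store $(c_i,h_i(v_i))$.

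At the next step, $c_i$ and the seed give $\omega_i$, and (1) gives $Z_{i+1}$. The simulator searches $V_i(\omega_i)$ for the stored hash, continues from the state it finds, and emits $c_{i+1}$. A wrong state in that set has the same hash with probability at most $\varepsilon/m$. A union bound proves faithfulness. □

*Proof of Theorem 1.1.* Lemma 2.3 bounds the supremum by $\delta_S(E,H)$. For the other direction, take $(S',k)=(S,T+2)$. For the product statement, take $(S',k)=(S^*,1)$.

Fix a deterministic $SW$-state learner for $E$. Repeated indices and the exceptional events of Lemmas 3.2 and 3.3 have total probability at most $4\varepsilon$. Outside them, either the loss is $1$, or $A_N$ holds and the loss is $\ell(\theta,\widetilde Y)$.

For each value of the variables fixed in Section 3.3, Proposition 4.2 or 4.3 supplies a faithful $S'$-state simulator. Those variables are independent of $(\theta,X)$, so we may include them in the seed and obtain a single simulator $\mathsf K$. Except with probability $6\varepsilon$, the learner's loss is at least $\ell(\theta,\mathsf K(X))$. Lemmas 2.4 and 3.1 now give

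$$\begin{aligned}\mathrm{Risk}_{\mathcal D}(E,SW)&\ge\mathbb E\,\ell(\theta,Y)+\delta_{S'}(E,H)-6\varepsilon\\&\ge\mathrm{Risk}_{\mathcal D}(H,W)+\delta_{S'}(E,H)-8\varepsilon.\end{aligned}$$

Letting $\varepsilon\to0$ proves the identity. For $k=1$, the bound on $\log W$ follows from its definition with $N=m$. □

## 5 A CLASSICAL EQUIVALENCE AND ITS MEMORY COST

Let $\mathcal F_\beta$ contain the probability densities on $[0,1]$ with $\|f-1\|_{C^\beta}\le1/2$. The Hölder norm here dominates the supremum norm. A density observation is $X\sim f$. A regression observation is $(U,Y)$, where $U$ is uniform on $[0,1]$ and

$$Y\mid U\sim N(g_f(U),1),\qquad g_f:=2(\sqrt f-1).$$

Constants in this section may depend on $\beta$.

**Theorem 5.1** (Nussbaum, 1996; Brown et al., 2002). *For $\beta>1/2$, the Le Cam distance $\Delta_r$ over $\mathcal F_\beta$ between $r$ density observations and $r$ regression observations tends to zero as $r\to\infty$.*

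The two papers show, respectively, that these experiments are asymptotically equivalent to observing $2\sqrt f$ in Gaussian white noise of level $r^{-1/2}$. Subtracting the known constant $2$ changes nothing.

### 5.1 STREAMING THE COMPARISON KERNEL

In the next lemma, $P_f$ denotes the law of one observation in either model.

**Lemma 5.2** (Integer statistics). *There is a statistic $\tau$ with $n^{O(1)}$ possible values, consisting of $O(n^{1/(2\beta)}\log n)$ integers of magnitude $n^{O(1)}$, with the following property. There are laws $\widetilde P_f\propto e^{\langle c_f,\tau\rangle}P_1$ such that*

$$e_n:=\sup_{f\in\mathcal F_\beta}\|P_f^{\otimes2n}-\widetilde P_f^{\otimes2n}\|_{\rm TV}\to0.$$

*Proof.* The log density of $P_f$ relative to $P_1$ is $\ln f(u)$ in the density model and $yg_f(u)-g_f(u)^2/2$ in the regression model. The functions $\ln f$, $g_f$ and $g_f^2$ lie in a fixed Hölder ball.

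Split $[0,1]$ into $K':=\lceil n^{1/(2\beta)}\log n\rceil$ equal bins and put $q:=nK'$. For each bin and each $0\le i<\lceil\beta\rceil$, include the coordinate $\mathbf1\{u\in\text{bin}\}\lfloor qu\rfloor^i$. For regression, also include its product with $\lfloor qy\rfloor\mathbf1\{|y|\le n\}$.

Taylor expansion on each bin approximates the log density by some $\langle c_f,\tau\rangle$, with error

$$O\big(\zeta(1+|y|)+|y|\mathbf1\{|y|>n\}\big),\qquad\zeta:=(K')^{-\beta}+1/q.$$

Here $y=0$ in the density model. In the regression model, $y$ has uniformly Gaussian tails. After normalization, the squared Hellinger distance between $P_f$ and $\widetilde P_f$ is therefore $O(\zeta^2)=o(1/n)$. Squared Hellinger distance is subadditive over products, which proves the claim. □

*Proof of Theorem 1.2(a).* For $r\le n$ draws from $\widetilde P_f$, the sum of $\tau$ is sufficient. It occupies $O(n^{1/(2\beta)}\log^2n)$ bits and can be accumulated in one pass. A sample with a given sum can also be emitted in this space: draw the next observation from its conditional law given the remaining sum, and subtract its statistic. That law does not depend on $f$.

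Accumulate the sum for a block of $r$ source observations. At the end of the block, within one transition, draw a source sample with that sum and apply the kernel of Theorem 5.1. Keep only the sum for the resulting destination sample. Emit a destination block with that sum while reading the next source block.

Each block has error at most $\Delta_r+4e_n$, and the total error is at most $\lceil n/r\rceil(\Delta_r+4e_n)$. This tends to zero for $r=\lceil n/j\rceil$ with any fixed $j$. Let $j$ grow sufficiently slowly and use head start $r_n=r$. □

### 5.2 SMALL SIMULATORS CANNOT CREATE NEGATIVE CORRELATION

Let $K=\Theta(n^{1/(2\beta)})$ and fix a constant $\kappa$. A *cell statistic* maps an observation to a vector in $[0,\kappa]^K$ with at most one nonzero coordinate. We also require each coordinate to have mean at most $\kappa/K$ when $f=1$.

**Lemma 5.3** (Positivity). *Take $f=1$ and $m=n+r_n\le2n$. Suppose an $S$-state simulator has error $o(1)$ at this target and $\log S=o(K/\log^3n)$. Let $\alpha_t$ and $\gamma_t$ be centered cell statistics of its input and output at time $t$, with $\gamma_t=0$ for blanks. Then, with probability $1-o(1)$,*

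$$\Big\langle\sum_t\alpha_t,\sum_t\gamma_t\Big\rangle\ge-o(n).$$

*Proof.* The uncentered vectors and their means are nonnegative. Expanding the inner product gives $\langle\alpha_t,\gamma_u\rangle\ge-2\kappa^2/K$ for all $t,u$. Divide time into base blocks of length $L_0:=\lceil K/\log n\rceil$. Pairs of times in a common base block contribute at least

$$-2\kappa^2mL_0/K=-o(n).$$

Merge adjacent blocks in pairs to form a binary tree. Its levels have block lengths $L=L_0,2L_0,\ldots$, except that the last block may be shorter. Every remaining pair of times is separated by exactly one pair of sibling blocks. Write $\alpha_I$ and $\gamma_I$ for sums over a block $I$.

Under the exact destination law, Bernstein's inequality and a union bound show that, with probability $1-o(1)$, every block at every level $L$ satisfies

$$\|\gamma_I\|_\infty\le b_L:=C\Big(\sqrt{(L\log n)/K}+\log n\Big),\tag{2}$$

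for a large constant $C$. The same holds for the simulator's output, since its error is $o(1)$.

Fix siblings $I,I'$ at level $L$, in either order. Condition on the seed and on the inputs in $I'$. Then $\gamma_{I'}$ belongs to a list of at most $S$ vectors, one for each state in which the simulator could enter $I'$. The inputs in $I$ are independent of this list.

For a fixed $z$ with $\|z\|_\infty\le b_L$, Hoeffding's inequality gives

$$\mathbb P\Big[\langle\alpha_I,z\rangle<-2\kappa b_L\sqrt{L\ln(Sn)}\Big]\le(Sn)^{-2}.$$

Take a union bound over the listed vectors satisfying (2) and over the $O(n)$ ordered sibling pairs. There are $O(\log n)$ levels, with at most $2m/L$ ordered pairs at level $L$. With probability $1-o(1)$, their total contribution is at least

$$-\sum_L\frac{4\kappa m\,b_L\sqrt{\ln(Sn)}}{\sqrt L}=-O\left(n\sqrt{\frac{\ln(Sn)\log^3n}K}\right)=-o(n).\qquad\square$$

### 5.3 ACCURATE CONVERSION REQUIRES NEGATIVE CORRELATION

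*Proof of Theorem 1.2(b).* Fix a smooth $\psi\ge0$ supported in $(0,1)$ with $\int\psi^2=1$, and write $\bar\psi:=\int\psi$. Put $K:=\lfloor cn^{1/(2\beta)}\rfloor$ and $\psi_j(x):=\psi(Kx-j+1)$. For $\theta\in\{-1,1\}^K$, define

$$h_\theta:=\sum_{j=1}^K\theta_j(\psi_j-\bar\psi/K),\qquad f_\theta:=1+h_\theta/\sqrt n.$$

The functions $h_\theta$ are uniformly bounded, have mean zero, and have Hölder norm $O(K^\beta)$. Thus $f_\theta\in\mathcal F_\beta$ for a small constant $c$. We prove the lower bound on the finite family consisting of $1$ and all $f_\theta$.

Suppose that along a subsequence there are $S_n$-state simulators with error $o(1)$ on this family. Running them at $f=1$ couples a density dataset with a regression dataset. Each has $n+o(n)$ observations and is within $o(1)$ of its exact law. Define $A,B,C\in\mathbb R^K$ by

$$A_j:=\frac1{\sqrt n}\sum_i\Big(\psi_j(X_i)-\frac{\bar\psi}K\Big),\qquad B_j:=\frac1{\sqrt n}\sum_i\Big(\psi_j(U_i)-\frac{\bar\psi}K\Big)Y_i,$$

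$$C_j:=\frac1{\sqrt n}\sum_i\Big(\psi_j(U_i)\mathbf1\{Y_i<0\}-\frac{\bar\psi}{2K}\Big).$$

*The scores $A$ and $B$ agree.* Fix any sequence of sign vectors $\theta$. Let $L_E$ and $L_H$ be the likelihood ratios of $f_\theta$ to $1$ in the source and destination experiments, evaluated on the simulator's input and output. By Taylor expansion, their logarithms are, in some order,

$$\langle\theta,A\rangle-\tfrac12\|h_\theta\|_2^2+o_P(1),\qquad\langle\theta,B\rangle-\tfrac12\|h_\theta\|_2^2+o_P(1).$$

Pass to any further subsequence on which $\|h_\theta\|_2$ converges and $(L_E,L_H)$ converges in law to a pair $(L,L')$. By the central limit theorem, $L$ and $L'$ have the same lognormal law, with mean one.

For bounded continuous $g$, the quantity $\mathbb E[L_Eg(L_H)]$ is the expectation of $g(L_H)$ when the simulator runs at $f_\theta$. By accuracy, it differs by $o(1)$ from the expectation of $L_Hg(L_H)$ under the exact destination law at $f=1$. Under their exact laws at $f=1$, both likelihood ratios have mean one and converge to a mean-one limit, so they are uniformly integrable. Hence

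$$\mathbb E[Lg(L')]=\mathbb E[L'g(L')].$$

It follows that $\mathbb E[L\mid L']=L'$. Since $L$ and $L'$ have equal finite second moments, $L=L'$ almost surely.

Thus $\langle\theta,A-B\rangle\to0$ in probability for every sequence $\theta$, and therefore also for independent uniform signs. For each fixed vector $z$, the Paley–Zygmund inequality gives

$$\mathbb P_\theta\big[|\langle\theta,z\rangle|\ge\|z\|_2/2\big]\ge3/16.$$

Consequently $\|A-B\|_2\to0$ in probability.

*The vectors $B$ and $C$ are negatively correlated.* We may compute under the exact regression law. Write $B=n^{-1/2}\sum_i\mathbf b_i$ and $C=n^{-1/2}\sum_i\mathbf c_i$. The summands are centered, their norms have bounded fourth moments, and their covariance matrices have operator norm $O(1/K)$. The terms with distinct indices therefore contribute mean zero and variance $O(1/K)$ to $\langle B,C\rangle$. The diagonal terms obey the law of large numbers, with

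$$\mathbb E\langle\mathbf b_1,\mathbf c_1\rangle=\Big(1-\frac{\bar\psi^2}K\Big)\mathbb E[Y\mathbf1\{Y<0\}]\longrightarrow-\frac1{\sqrt{2\pi}}.$$

Also $\|C\|_2=O_P(1)$. Combining the two steps gives

$$\langle A,C\rangle\longrightarrow-\frac1{\sqrt{2\pi}}\quad\text{in probability}.$$

But $\sqrt n\,A$ and $\sqrt n\,C$ are sums of centered cell statistics, one of the input and one of the output. This contradicts Lemma 5.3, whichever model is the source. □

By Lemma 2.3 and Theorem 1.2(a), a suitable head start and $O(n^{1/(2\beta)}\log^2n)$ extra bits let either model replace the other in every decision problem, with vanishing excess risk. Theorem 1.1 shows that no other way of transferring learners improves the exponent.

**Corollary 5.4** (Memory required for replacement). *Fix $\beta>1/2$, either direction, and any $r_n=o(n)$. Put $s:=\lfloor n^{1/(2\beta)}/\log^4n\rfloor$. There is $c>0$ such that, for all large $n$, some product problem $\mathcal D$ and some $W$ with $\log W=O(n\log n)$ satisfy*

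$$\mathrm{Risk}_{\mathcal D}(E_n,2^sW)\ge\mathrm{Risk}_{\mathcal D}(H_n,W)+c.$$

*Proof.* Restrict to the finite family in Section 5.3 and replace each observation by its statistic $\tau$. This gives finite experiments $\bar E_n,\bar H_n$ with alphabets of size $n^{O(1)}$. By Lemma 5.2, sampling from $P_1$ conditionally on $\tau$ reverses this replacement with total error $o(1)$. Both maps use one state, so deficiencies and risks change by $o(1)$ at every state count.

The preceding proof gives $\delta_{2^{2s}}(\bar E_n,\bar H_n)\ge c_0>0$ for all large $n$. Apply the product statement of Theorem 1.1 with $S=2^s$ and $\varepsilon=c_0/16$. Since $\log S^*=s+O(\log n)\le2s$, it gives a risk gap of at least $c_0/2$, with $\log W=O(n\log n)$. Take $c=c_0/4$. □

## AI USE STATEMENT

An AI system developed the arguments and wrote this manuscript. The proofs have not been formally verified or independently refereed.

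## REFERENCES

Deniz Akdemir. Approximate computation via Le Cam simulability. arXiv:2512.24860, 2025.

Anonymous. Statistical equivalence does not determine streaming memory. Submission to ICLR, 2027.

David Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2), 1953.

Lawrence D. Brown, T. Tony Cai, Mark G. Low, and Cun-Hui Zhang. Asymptotic equivalence theory for nonparametric regression with random design. *Annals of Statistics*, 30(3), 2002.

Harry Buhrman, Richard Cleve, Michal Koucký, Bruno Loff, and Florian Speelman. Computing with a full memory: Catalytic space. In *STOC*, 2014.

Stefan Dziembowski, Tomasz Kazana, and Daniel Wichs. One-time computable self-erasing functions. In *TCC*, 2011.

Eitan Greenshtein. Comparison of sequential experiments. *Annals of Statistics*, 24(1), 1996.

Masahito Hayashi and Vincent Y. F. Tan. Minimum rates of approximate sufficient statistics. *IEEE Transactions on Information Theory*, 64(2), 2018.

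Martin E. Hellman and Thomas M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41(3), 1970.

Tamara Kaplan, Nimrod Kaplan, and Haim Kaplan. Streaming with catalytic memory. arXiv:2607.09475, 2026.

Lucien Le Cam. Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, 35(4), 1964.

Michael Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics*, 24(6), 1996.

Mihai Pătraşcu and Erik D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing*, 35(4), 2006.

Eran Shmaya. Comparison of information structures and completely positive maps. *Journal of Physics A*, 38, 2005.

Zeyu Wu, Zihao Wang, and Minghua Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.
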